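# The Price of Coherence in Online Hierarchical Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether forecasts can be made coherent without harming any single series. For deterministic sequences with bounded errors, we introduce LocalWLS, a least squares reconciliation with learned weights. On a tree with $h$ levels, its regret against the base forecast is $O(\log h)$ at every node, measured on the scale of that node. This bound depends neither on the horizon nor on the number of series, and it is optimal for every tree. In general, the optimal regret is governed by the circumference $c$ of the summing matrix. It is of order $\log c$ for crossed hierarchies, up to a factor of at most $\log\log c$. For arbitrary summing matrices, it is bounded if and only if $c$ is.

## 1 Introduction

In classical forecast reconciliation, one receives a base forecast for each series of a hierarchy, say for each product, department and store of a retailer, and corrects these forecasts so that they add up. The usual correction is a projection. By the Pythagorean theorem, it never increases the sum of the squared errors over all the series.

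The person who orders stock for one product, however, only suffers the error of that product. A projection can lower the sum by degrading an accurate forecast, and it can do so at every time step. One would like the hierarchy to help each series, including the leaves, whose errors may be negligible in the sum.

Hihat et al. (2024) motivate online hierarchical forecasting by this hope of better leaf forecasts. They prove logarithmic regret for the total loss, and they ask how the special structure of summing matrices affects regret. We study the node-wise version of their question. How much must an individual series lose in order for all the forecasts to be coherent? We call the answer the *price of coherence* (Section 2).

General tools for learning with many objectives bound this price by $O(\log n)$ for $n$ series, whatever the summing matrix. We show that $n$ is the wrong parameter. What matters is the largest number $c$ of series involved in an irreducible coherent change, which we call the circumference.

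| Structure | Price of coherence |
|---|---|
| Any tree with $h$ levels | $\Theta(\log h)=\Theta(\log c)$ |
| Any crossing of trees | between $\Omega(\log c)$ and $O(\log c\log\log c)$ |
| Any crossing with boundedly many levels | $\Theta(\log c)$, bounded regardless of the size of the largest tree |
| Any summing matrix | between $\Omega(\log c)$ and $O(c^2\log c)$ |
| Time-varying matrices, even with $c=2$ | $\Theta(\log n)$ in the worst case |

Each upper bound comes from a node-wise Pythagorean inequality: up to a constant, every series improves by an amount proportional to its squared corrections.

Section 3 introduces the algorithm and reduces its analysis to a question of convex geometry. Section 4 answers that question for the structures above, and applies the results to online linear regression. The proofs are in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $e_v$ for the canonical vectors and $\otimes$ for the Kronecker product. Absolute values of vectors and inequalities between vectors are coordinatewise. For a subspace $E\subset\mathbb R^n$ and $\omega\in\mathbb R_+^n$, we set
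$$E[\omega]=\{z\in E:\ |z|\le\omega\}.$$
Sums of sets are Minkowski sums. The letter $C$ denotes a universal constant that may change from line to line.

## 2 Problem Statement

### 2.1 Node-Wise Online Reconciliation

Fix a summing matrix $S\in\mathbb R^{n\times d}$, which may be any injective real matrix. The vectors of $E=\operatorname{Im}S$ are called *coherent*. Fix also known error bounds $B\in(0,\infty)^n$. At each time step $t=1,2,\dots$:

1. Base forecasts $f_t\in\mathbb R^n$ are revealed.
2. The learner predicts $\hat y_t\in E$.
3. A response $y_t\in E$ satisfying $|y_t-f_t|\le B$ is revealed.

The sequences are otherwise arbitrary. The regret at node $v\in[n]$ is
$$R_{T,v}=\sum_{t=1}^T(\hat y_{t,v}-y_{t,v})^2-\sum_{t=1}^T(f_{t,v}-y_{t,v})^2 .$$
Without the constraint $\hat y_t\in E$, all these regrets could be zero. We therefore define the *price of coherence* as
$$\rho(S)=\sup_{B}\ \inf_{\text{algorithms}}\ \sup_{T,\,(f_t,y_t)}\ \max_{v\in[n]}\ \frac{R_{T,v}}{B_v^2},$$
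where the infimum is over deterministic algorithms that know $S$ and $B$.

**Example 2.1 (Trees and crossed hierarchies).** For a rooted tree with $n$ nodes and $d$ leaves, the column $S_x$ of $S$ is the indicator of the path from the root to the leaf $x$. The number of levels $h$ is the largest number of nodes on such a path. Crossing several trees gives the Kronecker product of their summing matrices. For instance, the 42,840 series of the M5 dataset cross a tree of products (3,060 nodes) with a tree of locations (14 nodes).

**Example 2.2 (Fixed rules have linear regret).** Consider the constraint $y_1=y_2+y_3$, with $B=(1,1,1)$ and $f_t=(1,0,0)$. A rule that depends only on $f_t$ moves some coordinate $v$ by at least $1/3$. One of the responses $(1,1,0)$ and $(0,0,0)$ agrees with $f_t$ at $v$. Repeating it gives $R_{T,v}\ge T/9$.

**Remark 2.3 (On the assumptions).** The bounds $B_v$ are unrelated to each other. An aggregate may be far more predictable than its children, and its regret must then be correspondingly small. Coherence of the responses is necessary: otherwise, $y_t=f_t=(1,0,0)$ forces linear regret in Example 2.2 for every algorithm.

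### 2.2 Existing Algorithms and Results

Least squares reconciliation goes back to Hyndman et al. (2011). Van Erven and Cugliari (2015) and Panagiotelis et al. (2021) show that projections reduce a weighted total loss whose weights are chosen in advance. The MinT method (Wickramasuriya et al., 2019) does not increase the variance of any series, but this requires unbiased base forecasts and the true error covariance. Recent work estimates linear reconciliation maps by regression, in batch (Nguyen et al., 2026) or recursively (Rønlev-Knudsen et al., 2026).

For deterministic sequences, Brégère and Huard (2022) and Hihat et al. (2024) bound the total regret of methods built on the Vovk-Azoury-Warmuth (VAW) algorithm (Vovk, 2001; Azoury and Warmuth, 2001). If all the nodes share their features and regularization, separate VAW forecasts of coherent responses are already coherent. The difficulty appears when different nodes use different information.

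Our problem has one objective per node. Approachability (Blackwell, 1956; Lee et al., 2022) gives regret $O(\sqrt{T\log n})$ for $n$ bounded objectives. The closest result to ours is that of Chernov and Vovk (2009), in which each of $n$ experts evaluates the learner with its own mixable proper loss, and all the regrets are $O(\log n)$. It is stated for binary outcomes, but the method carries over to our setting, and we regard the bound $\rho(S)=O(\log n)$ as known. We are not aware of an earlier node-wise regret bound that is independent of $n$.

## 3 The LocalWLS Algorithm

The factor $\log n$ comes from a single potential shared by all the nodes. We will split the coherent vectors into pieces that each involve few nodes, and measure entropy only within a piece.

### 3.1 Definition of LocalWLS

**Definition 3.1.** A *cover* of $E[B]$ with *size* $q$ and *load* $\Lambda\ge1$ is a finite family of vectors $\omega_\gamma\in\mathbb R^n_+$, each with at most $q$ nonzero coordinates, such that
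$$E[B]\subset\sum_\gamma E[\omega_\gamma]\qquad\text{and}\qquad\sum_\gamma\omega_\gamma\le\Lambda B .$$

The decomposition of a vector of $E[B]$ need not depend linearly on that vector.

We make two normalizations. First, by removing zero vectors and adding vectors with one nonzero coordinate, we assume that $\sum_\gamma\omega_\gamma=\Lambda B$. Second, we assume that the supports $V_\gamma$ of the $\omega_\gamma$ form a connected hypergraph. Otherwise $E$ is the direct sum of its restrictions to the components, and each component is treated separately.

Let $p_{\gamma v}=\omega_{\gamma v}/(\Lambda B_v)$, so that $\sum_\gamma p_{\gamma v}=1$. For $w\in\mathbb R^n_+$, define
$$W_\gamma=\sum_v w_vp_{\gamma v},\qquad \pi_\gamma(v)=\frac{w_vp_{\gamma v}}{W_\gamma},\qquad H(w)=-\sum_{\gamma}\sum_v w_vp_{\gamma v}\log\pi_\gamma(v),$$
where terms with $w_vp_{\gamma v}=0$ are omitted. If a node is drawn from $w\in\Delta_n$ and a piece is then drawn from $p$, then $H(w)$ is the conditional entropy of the node given the piece. It is concave, and it lies in $[0,\log q]$.

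**Algorithm 1 (LocalWLS).** The parameters are a cover and $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/(64\Lambda^2)$ and $G_0=0\in\mathbb R^n$. At time $t$:

1. Choose $w_t\in\operatorname{argmax}_{w\in\Delta_n}\ \eta\langle w,G_{t-1}\rangle+H(w)$.
2. Observe $f_t$ and choose any $u_t\in E$ with $|u_t-f_t|\le B$.
3. Predict
$$\hat y_t\in\operatorname{argmin}\Big\{\sum_v \frac{w_{t,v}}{B_v^2}(y_v-f_{t,v})^2:\ y\in u_t+\sum_\gamma E[2\omega_\gamma]\Big\}.$$
4. Observe $y_t$ and, for each $v$, set
$$G_{t,v}=G_{t-1,v}+\frac{(\hat y_{t,v}-y_{t,v})^2-(f_{t,v}-y_{t,v})^2+(1-\varepsilon)(\hat y_{t,v}-f_{t,v})^2}{B_v^2}.$$

The point $u_t$ exists because $y_t$ satisfies the same constraints.

### 3.2 Implementation and Complexity

Each time step solves a concave maximization, a linear feasibility problem and a convex quadratic program. Their sizes are polynomial in $n$ and in the number of pieces, and do not grow with $t$. We analyze exact solutions.

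For a tree, our cover is explicit and has at most $d^2+n$ pieces. The cover of Proposition 4.6 is explicit and has $d$ pieces. The other covers may have exponentially many pieces, and we make no claim of efficiency for them.

### 3.3 Regret Bounds for LocalWLS

**Theorem 3.2 (Node-wise Pythagorean inequality).** Run LocalWLS with a cover of size $q$ and load $\Lambda$. For every $T$ and every node $v$,
$$R_{T,v}\le\frac{64\Lambda^2}{\varepsilon}B_v^2\log q-(1-\varepsilon)\sum_{t=1}^T(\hat y_{t,v}-f_{t,v})^2 .$$
The same holds for subspaces $E_t$ revealed sequentially, provided that one connected family $(\omega_\gamma)$ covers every $E_t[B]$.

For $\varepsilon<1$, a node strictly benefits from reconciliation as soon as its squared corrections exceed a fixed threshold. Summing over $v$ gives guarantees for all nonnegative weightings of the nodes at once.

The trivial cover $\{B\}$ has $q=n$ and $\Lambda=1$. It gives exponential weights and the bound $64\log n$. The task is now to find covers of constant load whose size does not grow with $n$.

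## 4 Application: The Structure of Summing Matrices

### 4.1 The Circumference

A nonzero $g\in E$ is *elementary* if every vector of $E$ that vanishes outside the support of $g$ is a multiple of $g$ (Rockafellar, 1969). The *circumference* $c=c(S)$ is the largest support size of an elementary vector. If $E=\ker K$, it is the size of the largest circuit in the column matroid of $K$.

When the series outside the support of $g$ are predicted almost exactly, those inside must move together. They then behave like experts competing over a single number.

**Theorem 4.1.** Every summing matrix satisfies $\rho(S)\ge\frac14\lfloor\log_2c\rfloor$.

**Example 4.2.** In a tree, the elementary vectors are the nonzero multiples of the $S_x$ and of the $S_x-S_{x'}$ with $x\ne x'$. Indeed, a highest nonzero node of a coherent vector is either the root or has a nonzero sibling, and every nonzero node starts a path of nonzero nodes down to a leaf. Hence $h\le c\le 2h$.

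### 4.2 Trees

**Theorem 4.3.** Let $S$ be the summing matrix of a tree with $h\ge2$ levels. For every $B$, the set $E[B]$ has a cover of size $2h$ and load $9$. Consequently,
$$\tfrac14\lfloor\log_2h\rfloor\le\rho(S)\le 5184\log(2h).$$

The number of children of a node plays no role. The proof views a coherent vector as a martingale and adapts the atomic decomposition of Herz (1974). The resulting cover is a form of oblivious routing, and it is close in spirit to the Lipschitz extension theorem for trees of Matoušek (1990).

### 4.3 Crossed Hierarchies

Let $S=S^{(1)}\otimes\dots\otimes S^{(r)}$ with $r\ge2$, where $S^{(i)}$ comes from a tree with $h_i$ levels and $d_i$ leaves. Order the trees so that $d_1\ge\dots\ge d_r\ge2$. Let $k=d_2\cdots d_r$ and $L=h_1\cdots h_r$.

**Theorem 4.4.** For every $B$, the set $E[B]$ has a cover of load $3$ whose size satisfies both
$$\log q\le C\Big(1+\frac{\log\min\{h_1,\log_2c\}}{\log k}\Big)\log c\qquad\text{and}\qquad \log q\le Ch_1\log(kh_1)+\log L .$$
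Consequently:

1. We always have $C^{-1}\log c\le\rho(S)\le C\log c\,\log\log c$.
2. If $h_1\le k$, or if $h_1$ is bounded, then $\rho(S)=\Theta(\log c)$.
3. If $L$ is bounded, then $\rho(S)=\Theta(\log k)$.

For products crossed with a smaller number of stores, at a fixed number of levels, the price is thus logarithmic in the number of stores. It stays bounded as the catalogue grows. In contrast with trees, depth alone does not control it.

The proof samples children at every node of the largest tree while preserving all the sums exactly (Appendix A).

### 4.4 Arbitrary Summing Matrices

**Theorem 4.5.** For every $S$ and $B$, the set $E[B]$ has a cover of size $c$ and load $c$. If $n>d$, it also has a cover of size $(2(n-d))^C$ and load $3/2$. Consequently, for $n>d$,
$$\tfrac14\lfloor\log_2c\rfloor\le\rho(S)\le\min\big\{64c^2\log c,\ C\log(2(n-d))\big\}.$$
In particular, a family of summing matrices has bounded price if and only if it has bounded circumference.

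The first cover combines maximum-volume bases, as in Awerbuch and Kleinberg (2008), with a minimax argument in the style of Räcke (2008).

More can be said when the bound of each aggregate is simply the sum of the bounds of its members. This is the case when only ranges for the bottom-level series are known.

**Proposition 4.6.** Let $S$ be a $0/1$ matrix with no zero row that contains the rows of $I_d$ and has at most $L$ ones per column. Let $B=Sb$ with $b>0$. Then LocalWLS achieves $R_{T,v}\le64B_v^2\log L$.

If the rows form $L$ levels, each of which partitions the bottom-level series, then every algorithm can be forced to have $R_{T,v}\ge\frac14B_v^2\lfloor\log_2L\rfloor$ at some node.

### 4.5 Time-Varying Summing Matrices

Hihat et al. (2024) allow the summing matrix to change over time. For node-wise guarantees, this freedom brings back the dependence on $n$.

**Proposition 4.7.** With matrices $S_t$ on $n$ fixed nodes, each revealed together with $f_t$, LocalWLS achieves $R_{T,v}\le64B_v^2\log n$.

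Conversely, let $n$ be a power of two and $B=\mathbf 1$. There is a fixed sequence of summing matrices of circumference $2$ on which every algorithm can be forced to have $\max_vR_{T,v}\ge\frac14\log_2n$.

### 4.6 Regret Guarantees for Online Linear Regression

Since the base forecasts are arbitrary, univariate guarantees transfer to coherent forecasts. Suppose that node $v$ has its own features $x_{t,v}\in\mathbb R^{m_v}$, with $\|x_{t,v}\|_2\le\bar x_v$, and that $|y_{t,v}|\le\bar y_v$ for a known $\bar y_v>0$.

**Corollary 4.8.** On a tree with $h\ge2$ levels, run VAW with parameter $\lambda_v>0$ at each node, clip its forecasts to $[-\bar y_v,\bar y_v]$, and reconcile them with LocalWLS. The predictions are coherent, and for every $T$, every node $v$ and every $\theta\in\mathbb R^{m_v}$,
$$\sum_{t=1}^T(\hat y_{t,v}-y_{t,v})^2-\sum_{t=1}^T(\theta^\top x_{t,v}-y_{t,v})^2\le\lambda_v\|\theta\|_2^2+m_v\bar y_v^2\log\Big(1+\frac{T\bar x_v^2}{m_v\lambda_v}\Big)+C\bar y_v^2\log h .$$

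Each node pays only for its own dimension and scale. Obtaining coherence by pooling all the features would replace $m_v$ with a dimension as large as $\sum_um_u$. The features of a leaf may include the base forecasts of its ancestors, in which case it also competes with every top-down rule with a constant proportion.

## 5 Conclusion

Coherence can be imposed while protecting every series, at a cost that does not grow with time. We determined this cost up to universal constants for every tree, and up to a factor of at most $\log\log c$ for every crossing of trees. For arbitrary linear constraints, it is bounded exactly when the circumference is.

Two gaps remain. We do not know whether the factor $\log\log c$ is needed, nor whether $\rho(S)$ is polylogarithmic in $c$ for every matrix. Also, the constants are not optimized. At practical sizes, the bound of Theorem 4.3 is numerically larger than $64\log n$, whereas that of Proposition 4.6 never is.

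## Appendix A. A Sampling Lemma

The next lemma starts from a standard importance sampling argument (Bourgain et al., 1989; Dasgupta et al., 2009). We need in addition that the mean and the linear image are preserved exactly, with one sampling distribution for all the vectors.

**Lemma A.1.** Let $K=\prod_{i\in\mathcal I}K_i$ be a finite product of symmetric compact convex subsets of finite-dimensional spaces. Let $A$ be a linear map of rank at most $k$ on the product space, with $k\ge1$, and let $0<\zeta\le1/2$. There is a finitely supported random vector $\phi\in\mathbb R_+^{\mathcal I}$ such that:

1. $\phi$ has at most $M\le(k/\zeta)^C$ nonzero coordinates, and $\mathbb E\phi_i\le1+\zeta$ for all $i$.
2. Every $z\in K$ equals $\mathbb EZ$ for a function $Z$ of $\phi$ that always satisfies $Z_i\in\phi_iK_i$ and $AZ=Az$.

*Proof.* We use twice the following fact, which follows by comparing support functions. If $P,Q$ are compact convex sets and $0\le s<1$, then
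$$P\subset Q+sP\quad\Longrightarrow\quad(1-s)P\subset Q.\tag{1}$$

*Sampling probabilities.* Write $Az=\sum_iA_iz_i$, $D_i=A_iK_i$ and $D=\sum_iD_i$. If $D=\{0\}$, take $\phi=|\mathcal I|e_I$ with $I$ uniform, and $Z_i=\phi_iz_i$.

Otherwise, decreasing $k$ if needed, we may assume that $D$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^k$. By Auerbach's lemma, we may choose coordinates such that $\|x\|_\infty\le\|x\|\le\|x\|_1$. Let $\sigma_i=\sum_{j=1}^k\max_{x\in D_i}x_j$. Then $\sum_i\sigma_i=\sum_j\max_{x\in D}x_j=k$. The probabilities
$$\nu_i=\frac12\Big(\frac{\sigma_i}{k}+\frac1{|\mathcal I|}\Big)$$
therefore satisfy $\|x\|_1\le\sigma_i\le2k\nu_i$ for all $x\in D_i$.

Draw $I_1,\dots,I_M$ independently from $\nu$, and set $\psi_i=|\{a:I_a=i\}|/(M\nu_i)$. Write $\psi z=(\psi_iz_i)_i$. For $z\in K$, the vector $A(\psi z)$ is an average of $M$ independent vectors with mean $Az$ and $\ell_1$ norm at most $2k$.

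*Good samples.* Let $\delta=\zeta/18$, and let $\mathcal F_z$ be the event $\|A(\psi z)-Az\|>\delta$. If $M\ge8k/\delta$, the first draw contributes at most $\delta/2$ to this deviation. Hoeffding's inequality, applied to each coordinate of the other draws, gives
$$\mathbb P(\mathcal F_z\mid I_1=i)\le2k\exp\Big(-\frac{M\delta^2}{32k^4}\Big).$$
Choose $\mathcal N\subset K$ with $|\mathcal N|\le(3/\delta)^k$ such that $A\mathcal N$ is a $\delta$-net of $D$. Taking $M$ of order $k^5\delta^{-2}\log(1/\delta)$ makes the last bound at most $\delta/(|\mathcal N|+1)$.

Let $\mathcal G$ be the event that no $\mathcal F_{z'}$ with $z'\in\mathcal N$ occurs, and let $\mathcal G_z=\mathcal G\setminus\mathcal F_z$. These events depend only on $\psi$. By a union bound and exchangeability,
$$\mathbb P(\mathcal G_z^c)\le\delta,\qquad\mathbb E[\psi_i\mathbf 1_{\mathcal G_z^c}]=\mathbb P(\mathcal G_z^c\mid I_1=i)\le\delta.\tag{2}$$
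On $\mathcal G$ we have $D\subset A(\psi K)+2\delta D$. By (1), $D\subset\kappa A(\psi K)$ on $\mathcal G$, where $\kappa=1/(1-2\delta)\le2$.

*Exact image.* Fix $z\in K$. On $\mathcal G_z$, choose $U\in\kappa\delta\,\psi K$ with $AU=Az-A(\psi z)$, and set $Z=\psi z+U$. On $\mathcal G\setminus\mathcal G_z$, choose any $Z\in\kappa\psi K$ with $AZ=Az$. Since $1+\kappa\delta\le\kappa$, we have $Z\in\kappa\psi K$ and $AZ=Az$ throughout $\mathcal G$. Moreover,
$$\mathbb E[(Z_i-z_i)\mathbf 1_{\mathcal G}]=\mathbb E[U_i\mathbf 1_{\mathcal G_z}]+\mathbb E[Z_i\mathbf 1_{\mathcal G\setminus\mathcal G_z}]+\big(\mathbb E[\psi_i\mathbf 1_{\mathcal G_z}]-\mathbb P(\mathcal G)\big)z_i .$$
By (2) and $\mathbb E\psi_i=1$, the three terms lie in $2\delta K_i$, $2\delta K_i$ and $\delta K_i$. Dividing by $\mathbb P(\mathcal G)\ge1-\delta$ gives $\mathbb E[Z\mid\mathcal G]-z\in6\delta K$.

*Exact mean.* Let $Q$ be the set of all $\mathbb E[Z\mid\mathcal G]$, where $Z$ is a function of $\psi$ such that, on $\mathcal G$, $Z\in\kappa\psi K$ and $AZ$ is constant. This set is compact and convex. We have shown that $K\subset Q+6\delta K$, so $(1-6\delta)K\subset Q$ by (1).

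Let $\phi$ have the law of $\kappa\psi/(1-6\delta)$ given $\mathcal G$. The second claim follows, since a constant $AZ$ must equal $A\,\mathbb EZ$. Finally,
$$\mathbb E\phi_i\le\frac1{(1-\delta)(1-2\delta)(1-6\delta)}\le\frac1{1-9\delta}\le1+\zeta.\qquad\square$$

## Appendix B. Proofs

### B.1 Proof of Theorem 3.2

Rescaling the coordinates, we assume that $B=\mathbf 1$. Define
$$\Phi_t=\max_{w\in\Delta_n}\ \eta\langle w,G_t\rangle+H(w).$$
We have $\Phi_0\le\log q$, and taking $w=e_v$ gives $\eta G_{T,v}\le\Phi_T$. It is therefore enough to prove that $\Phi_t\le\Phi_{t-1}$. Fix $t$, write $w=w_t$, and let $W_\gamma,\pi_\gamma$ be associated with $w$.

*The weights are positive.* Suppose not. By connectivity, some $V_\gamma$ contains a node $v$ with $w_v=0$ and has $W_\gamma>0$. The contribution of each piece to $H$ is nonnegative, concave and positively homogeneous on $\mathbb R_+^n$, hence nondecreasing. Looking at the piece $\gamma$, we get
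$$H(w+\tau e_v)\ge H(w)+\tau p_{\gamma v}\log\frac{W_\gamma}{\tau p_{\gamma v}}.$$
This gain is of order $\tau\log(1/\tau)$. The linear term and the normalization by $1+\tau$ cost only $O(\tau)$. For small $\tau>0$, this contradicts the optimality of $w$.

We may therefore use the first-order conditions. The partial derivatives of $H$ are $-\sum_\gamma p_{\gamma v}\log\pi_\gamma(v)$. By homogeneity, the Lagrange multiplier equals the optimal value. Hence
$$\eta G_{t-1,v}=\Phi_{t-1}+\sum_{\gamma:\,v\in V_\gamma}p_{\gamma v}\log\pi_\gamma(v)\qquad\text{for all }v.\tag{3}$$

*Splitting the error.* Let $\delta=\hat y_t-f_t$ and $\xi=\hat y_t-y_t$. Write $\hat y_t=u_t+\sum_\gamma\hat z_\gamma$ with $\hat z_\gamma\in E[2\omega_\gamma]$. Since $y_t-u_t\in E[2B]$, we can also write $y_t=u_t+\sum_\gamma z_\gamma$ with $z_\gamma\in E[2\omega_\gamma]$. With $\xi_\gamma=\hat z_\gamma-z_\gamma$, we have
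$$\xi=\sum_\gamma\xi_\gamma,\qquad|\xi_{\gamma v}|\le4\Lambda p_{\gamma v},\qquad|\delta_v|\le1+2\Lambda\le3\Lambda .$$
Moving a single $\hat z_\gamma$ towards $z_\gamma$ is feasible in step 3 of the algorithm. Optimality thus gives, for each piece separately,
$$\sum_vw_v\delta_v\xi_{\gamma v}\le0.\tag{4}$$

*One inequality per piece.* For $v\in V_\gamma$, set
$$a_{\gamma v}=\frac{2\eta\delta_v\xi_{\gamma v}}{p_{\gamma v}},\qquad x_{\gamma v}=a_{\gamma v}-\eta\varepsilon\delta_v^2 .$$
Since $f_t-y_t=\xi-\delta$, we have $G_{t,v}-G_{t-1,v}=2\delta_v\xi_v-\varepsilon\delta_v^2$, that is,
$$\eta(G_{t,v}-G_{t-1,v})=\sum_{\gamma:\,v\in V_\gamma}p_{\gamma v}x_{\gamma v}.\tag{5}$$
Now $|a_{\gamma v}|\le8\Lambda\eta|\delta_v|$. By the choice of $\eta$, this gives $|a_{\gamma v}|\le3/8$ and $a_{\gamma v}^2\le\eta\varepsilon\delta_v^2$. Using $e^{a-a^2}\le1+a$ for $a\ge-1/2$, and then (4), we obtain
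$$\sum_{v\in V_\gamma}\pi_\gamma(v)e^{x_{\gamma v}}\le1+\frac{2\eta}{W_\gamma}\sum_vw_v\delta_v\xi_{\gamma v}\le1.\tag{6}$$

*The potential does not increase.* Let $w'\in\Delta_n$, with associated $W'_\gamma,\pi'_\gamma$. Omitting terms of zero weight, (3) and (5) give
$$\eta\langle w',G_t\rangle+H(w')=\Phi_{t-1}+\sum_\gamma W'_\gamma\sum_{v\in V_\gamma}\pi'_\gamma(v)\log\frac{\pi_\gamma(v)e^{x_{\gamma v}}}{\pi'_\gamma(v)}.$$
Each inner sum is nonpositive by Jensen's inequality and (6). Thus $\Phi_t\le\Phi_{t-1}$. The argument uses only the subspace of the current time step, which proves the last assertion. $\square$

All the upper bounds on $\rho(S)$ in Section 4 follow from the stated covers by taking $\varepsilon=1$.

### B.2 Proof of Theorem 4.1

We embed the halving lower bound for prediction with expert advice. Let $g$ be elementary with support $V$ of size $c$. Fix $v_0\in V$ and set $\alpha(z)=z_{v_0}/g_{v_0}$.

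For $v\in V$, the linear form $z\mapsto z_v/g_v-\alpha(z)$ on $E$ vanishes whenever $z$ vanishes outside $V$. It is therefore a combination of the coordinates outside $V$. So there is a constant $\kappa$, depending only on $E$ and $g$, such that
$$|z_v/g_v-\alpha(z)|\le\kappa\max_{u\notin V}|z_u|\qquad(z\in E,\ v\in V),$$
where an empty maximum is zero.

Let $\rho'>\rho(S)$ and $\tau>0$. Set $B_v=|g_v|$ on $V$ and $B_v=\tau$ elsewhere, and take an algorithm that guarantees $R_{T,v}\le\rho'B_v^2$. Let $T=\lfloor\log_2c\rfloor$ and choose a surjection $b:V\to\{0,1\}^T$.

At time $t$, reveal $f_{t,v}=b_t(v)g_v$ on $V$ and $f_{t,v}=0$ elsewhere. Then reveal $y_t=\beta_tg$, where $\beta_t\in\{0,1\}$ satisfies $|\beta_t-\alpha(\hat y_t)|\ge1/2$. This sequence is admissible.

Outside $V$, the base forecasts are exact, so $|\hat y_{t,u}|\le\tau\sqrt{\rho'}$ there. The base forecasts are also exact at a node $v\in V$ with $b(v)=(\beta_1,\dots,\beta_T)$. For small $\tau$, this gives
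$$\rho'\ge\frac{R_{T,v}}{B_v^2}\ge T\Big(\frac12-\kappa\tau\sqrt{\rho'}\Big)^2 .$$
Let $\tau\to0$, and then $\rho'\to\rho(S)$. $\square$

### B.3 Proof of Theorem 4.3

The lower bound follows from Theorem 4.1 and Example 4.2. We now build the cover. Let $o$ be the root, and let $\mathcal L_v$ be the set of leaves below or equal to $v$.

*A reference vector.* Going upwards, set $a_x=B_x$ at the leaves, and at the other nodes
$$s_v=\sum_{u\text{ child of }v}a_u,\qquad a_v=\min\{B_v,s_v\}.$$
By induction, every $z\in E[B]$ satisfies $|z|\le a$.

Going downwards, set $\mu_o=a_o$, and $\mu_u=\mu_va_u/s_v$ for each child $u$ of $v$. The vector $\mu$ is positive and coherent. Let $\beta_v=a_v/\mu_v$. Then $\beta_o=1$, and each child $u$ of $v$ has $\beta_u=s_v/\mu_v\ge\beta_v$. So $\beta$ is nondecreasing along downward paths, and siblings share the same value.

*Cuts.* For $j\ge0$ and a leaf $x$, let $\sigma_j(x)$ be the last node with $\beta\le2^j$ on the path from $o$ to $x$. If $v=\sigma_j(x)$ is not a leaf, then all its children have $\beta>2^j$. Hence $\sigma_j$ equals $v$ on all of $\mathcal L_v$.

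Let $\mathcal C_j$ be the range of $\sigma_j$. The sets $\mathcal L_v$ with $v\in\mathcal C_j$ partition the leaves, and these partitions become finer as $j$ grows. Fix $J$ with $2^J\ge\max_v\beta_v$, so that $\sigma_J(x)=x$.

*Decomposition.* For $z\in E[B]$, define
$$X_j(x)=\frac{z_{\sigma_j(x)}}{\mu_{\sigma_j(x)}},\qquad z^j=\sum_x\mu_xX_j(x)S_x .$$
Then $|X_j|\le2^j$ and $z^J=z$. Let $1\le j\le J$ and $v\in\mathcal C_{j-1}$. Coherence of $z$ and $\mu$ gives $\sum_{x\in\mathcal L_v}\mu_xX_j(x)=z_v$, while $X_{j-1}=z_v/\mu_v$ on $\mathcal L_v$. Therefore
$$z^j-z^{j-1}=\sum_{v\in\mathcal C_{j-1}}\ \sum_{x,x'\in\mathcal L_v}\frac{\mu_x\mu_{x'}}{\mu_v}X_j(x)\,(S_x-S_{x'}).$$
Since $z=z^0+\sum_{j=1}^J(z^j-z^{j-1})$, the set $E[B]$ is covered by the vectors
$$\mu_xS_x\quad(x\text{ a leaf}),\qquad 2^j\frac{\mu_x\mu_{x'}}{\mu_v}|S_x-S_{x'}|\quad(1\le j\le J,\ v\in\mathcal C_{j-1},\ x,x'\in\mathcal L_v).$$
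They do not depend on $z$, and each has at most $2h$ nonzero coordinates.

*Load.* Fix a node $u$. The first family contributes $\mu_u\le a_u$.

In the second family, $|S_x-S_{x'}|$ is nonzero at $u$ only if exactly one of $x,x'$ lies in $\mathcal L_u$. This requires $u$ to be strictly below $v$. For a given $j$, this determines $v$ and implies $\beta_u>2^{j-1}$. The contribution of such a $j$ is at most $2^{j+1}\mu_u$. The total at $u$ is thus at most
$$a_u+\sum_{j\ge1:\ 2^{j-1}<\beta_u}2^{j+1}\mu_u\le a_u+8\beta_u\mu_u=9a_u\le9B_u .$$
Finally, adding together the vectors attached to the same pair of leaves preserves the cover and leaves at most $d^2$ pieces. $\square$

### B.4 Proof of Theorem 4.4

Let $\mathcal T$ be the first tree, and let $\mathcal T_v$ consist of $v$ and its descendants. Let $E'$ be the image of $S^{(2)}\otimes\dots\otimes S^{(r)}$. It has dimension $k$ and lies in $\mathbb R^{n'}$, where $n'\le kh_2\cdots h_r$. A coherent vector is a family $(z_v)_{v\in\mathcal T}$ of elements of $E'$ that is *additive*: the value of each internal node is the sum of the values of its children. Accordingly, we write $B_v\in\mathbb R^{n'}$ for the bounds attached to $v\in\mathcal T$.

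A *$b$-subtree* at $v$ is obtained by starting from $v$ and keeping between $1$ and $b$ children of every internal node that is kept. Let $N_v(b)$ be the largest number of leaves of such a subtree, and let $N(b)$ be its value at the root.

**Lemma B.1.** We have $c\ge L\ge4$, $c\ge N(k)$ and $c\ge\sqrt k$.

*Proof.* Each column of $S$ is elementary, since its support contains a single bottom-level series. Some column has $L$ ones, which proves the first bound.

For the second, identify $E'$ with $\{x\in\mathbb R^{\{0,\dots,k\}}:\sum_ix_i=0\}$, where $x_1,\dots,x_k$ are the bottom-level values and $-x_0$ is the grand total. Up to sign, each $x_i$ is one of the $n'$ original coordinates.

Take a $k$-subtree at the root. Set $z_v=0$ outside it, and give the root the value $e_0-e_1$. Suppose that a node has the value $e_i-e_j$ and has $b\le k$ kept children. Choose distinct indices $i=i_0,i_1,\dots,i_b=j$, and give these children the values $e_{i_{a-1}}-e_{i_a}$ for $a\in[b]$. The resulting family $z$ is additive.

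Let $z'$ be coherent and vanish outside the support of $z$. At each kept node, $z'_v=\theta_vz_v$ for a scalar $\theta_v$. The values $z_u$ of the kept children of $v$ are linearly independent and sum to $z_v$. Additivity of $z'$ thus forces $\theta_u=\theta_v$. So $z$ is elementary, and $c\ge N(k)$.

For the third bound, apply the second to $S^{(2i-1)}\otimes S^{(2i)}$, using a subtree spanned by $d_{2i}$ leaves. This matrix has circumference at least $d_{2i}$. Next, a Kronecker product $g\otimes g'$ of elementary vectors is elementary. Indeed, a coherent array supported on the product of the two supports has all its columns proportional to $g$ and all its rows proportional to $g'$. Hence $c\ge d_2d_4\cdots\ge\sqrt k$. $\square$

**Lemma B.2.** If $b\ge k$ and $\alpha=\log b/\log k$, then $N(b)\le N(k)^\alpha$.

*Proof.* At an internal node, $N_v(b)$ is the sum of the $b$ largest values $N_u(b)$ among the children, padded with zeros. By induction, it suffices to show that $\sum_{i\le b}x_i^\alpha\le1$ whenever $x_1\ge\dots\ge x_b\ge0$ and $\sum_{i\le k}x_i=1$.

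Let $\tau=x_k\in[0,1/k]$. The first $k$ terms are at least $\tau$, and the others are at most $\tau$. Convexity gives
$$\sum_{i\le b}x_i^\alpha\le(1-(k-1)\tau)^\alpha+(b-1)\tau^\alpha .$$
The right side is convex in $\tau$, and it equals $1$ at $\tau=0$ and at $\tau=1/k$. $\square$

*Heavy and light children.* At each internal node $v$, call *heavy* one child that maximizes $N_u(2)$, and call the others *light*. A light child $u$ satisfies $2N_u(2)\le N_v(2)$. Let $\ell(v)$ be the largest number of steps to a light child on a downward path from $v$, and let $\ell$ be its value at the root. By Lemma B.1,
$$\ell\le\min\{h_1,\log_2N(2)\}\le\min\{h_1,\log_2c\}.$$
Set $\zeta=1/(\ell+2)$. Let $M$ be an integer with $k\le M\le(k/\zeta)^C$ that bounds the number of nonzero coordinates in Lemma A.1.

*Recursive sampling.* Let $K_v$ be the set of additive families on $\mathcal T_v$ with $|z_u|\le B_u$ for all $u$. We claim that there is a random vector $\Psi\in\mathbb R_+^{\mathcal T_v}$, on a finite probability space, with the following properties.

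- (a) Its support is always contained in an $(M+1)$-subtree at $v$.
- (b) $\mathbb E\Psi_u\le(1+\zeta)^{\ell(v)}$ for all $u\in\mathcal T_v$.
- (c) Every $z\in K_v$ equals $\mathbb EZ$ for a random additive family $Z$ on the same space, which always satisfies $|Z_u|\le\Psi_uB_u$ and $Z_v=z_v$.

At a leaf, take $\Psi_v=1$. At an internal node $v$, apply Lemma A.1 to the sets $K_u$ of the light children, if there are any. The map $A$ sums the values at these children, so it has rank at most $k$. This gives multipliers $\phi_u$, and we set $\phi_u=1$ for the heavy child. Independently, draw the vector $\Psi^{(u)}$ given by induction at each child $u$. Set $\Psi_v=1$, and $\Psi=\phi_u\Psi^{(u)}$ on $\mathcal T_u$. Properties (a) and (b) follow at once.

For (c), let $z\in K_v$. Lemma A.1 gives random families $Y^{(u)}\in\phi_uK_u$ at the light children, whose means are the restrictions of $z$. At the heavy child, let $Y^{(u)}$ be the restriction itself. The values of these families at the children of $v$ always sum to $z_v$.

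Conditionally on $\phi$, apply (c) to $Y^{(u)}/\phi_u$ and multiply the result by $\phi_u$. Use the zero family if $\phi_u=0$. This preserves the conditional means and the values at the children of $v$. Setting $Z_v=z_v$ thus gives an additive family with the required properties, and the claim is proved.

*The cover.* Apply the claim at the root. To each outcome $\gamma$ of probability $P_\gamma$, attach
$$\omega_\gamma=\big(P_\gamma\Psi_u(\gamma)B_u\big)_{u\in\mathcal T}.$$
By (c), these vectors cover $E[B]$. By (b), the load is at most $(1+\zeta)^\ell\le3$. By (a), the size satisfies
$$q\le n'h_1N(M+1)\le kL\,N(M+1).$$
Lemmas B.1 and B.2 give $q\le c^{3+\log(M+1)/\log k}$, which yields the first bound on $\log q$. The inequality $N(M+1)\le(M+1)^{h_1}$ yields the second. The three consequences follow from Theorems 3.2 and 4.1, using $k\ge2$ and $c\ge\max\{4,\sqrt k\}$. $\square$

### B.5 Proof of Theorem 4.5

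Rescale the rows of $S$ so that $B=\mathbf 1$. Call $J\subset[n]$ a *basis* if the submatrix $S_J$ of the corresponding rows is square and invertible. For $u\in J$, let $g^{J,u}$ be the vector of $E$ that agrees with $e_u$ on $J$.

This vector is elementary, because the vectors of $E$ that vanish on $J\setminus\{u\}$ form a line. Every $z\in E$ satisfies $z=\sum_{u\in J}z_ug^{J,u}$. Hence, for any probability distribution $\nu$ on the bases, the vectors $\nu_J|g^{J,u}|$ cover $E[\mathbf 1]$ with size $c$.

It remains to choose $\nu$. Let $\ell^J=\sum_{u\in J}|g^{J,u}|$. Given a positive $\alpha\in\Delta_n$, take a basis that maximizes $|\det S_J|\prod_{u\in J}\alpha_u$. For $u\in J$ and $v\notin J$, Cramer's rule gives
$$|g^{J,u}_v|=\frac{|\det S_{(J\setminus\{u\})\cup\{v\}}|}{|\det S_J|}\le\frac{\alpha_u}{\alpha_v}.$$
The bound $\alpha_v|g_v^{J,u}|\le\alpha_u$ also holds for $v\in J$. Since $g^{J,u}$ has at most $c$ nonzero coordinates,
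$$\langle\alpha,\ell^J\rangle\le c\sum_{u\in J}\alpha_u\le c .$$
By continuity, $\min_J\langle\alpha,\ell^J\rangle\le c$ for all $\alpha\in\Delta_n$. The minimax theorem then provides $\nu$ with $\sum_J\nu_J\ell^J\le c\mathbf 1$, which is the claimed load.

For the second cover, apply Lemma A.1 with $K_i=[-1,1]$, with $\zeta=1/2$, and with a map $A$ of rank $n-d$ whose kernel is $E$. The possible values of $\phi$, multiplied by their probabilities, form the required cover. The lower bound is Theorem 4.1. $\square$

### B.6 Proof of Proposition 4.6

Every $z\in E[Sb]$ equals $\sum_xz_xS_x$ with $|z_x|\le b_x$, where $x$ ranges over the bottom-level series. So the vectors $b_xS_x$ form a cover of size $L$ and load $1$.

For the lower bound, let $T=\lfloor\log_2L\rfloor$, and label the levels so that every string of $\{0,1\}^T$ is used. Let $f_{t,v}$ be $B_v$ times the $t$-th bit of the label of the level of $v$. Put $a_t=\sum_x\hat y_{t,x}/\|b\|_1$, and reveal $y_t=\beta_tB$ with $\beta_t\in\{0,1\}$ and $|\beta_t-a_t|\ge1/2$.

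On a level $\mathcal P$ labelled $(\beta_1,\dots,\beta_T)$, the base forecasts are exact. The weights $B_v/\|b\|_1$ sum to one on $\mathcal P$. By coherence, the corresponding average of $\hat y_{t,v}/B_v$ is $a_t$. Jensen's inequality gives
$$\sum_{v\in\mathcal P}\frac{B_v}{\|b\|_1}\frac{R_{T,v}}{B_v^2}\ge\sum_{t=1}^T(a_t-\beta_t)^2\ge\frac T4.\qquad\square$$

### B.7 Proof of Proposition 4.7

The upper bound is Theorem 3.2 with the cover $\{B\}$.

For the lower bound, let $T=\log_2n$ and identify the nodes with $\{0,1\}^T$. The strings of even weight are the bottom-level series. At time $t$, each string of odd weight has a single child, obtained by flipping its $t$-th bit. These matrices have circumference $2$.

Let $f_{t,v}$ be the $t$-th bit of $v$, and let $y_t=\beta_t\mathbf 1$, where $\beta$ is uniform on $\{0,1\}^T$. The vector $\hat y_t$ depends only on $\beta_1,\dots,\beta_{t-1}$. By coherence, its coordinate at the node $\beta$ does not change when $\beta_t$ is flipped. Hence $\mathbb E(\hat y_{t,\beta}-\beta_t)^2\ge1/4$. The base forecasts of the node $\beta$ are exact, so $\mathbb ER_{T,\beta}\ge T/4$. $\square$

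### B.8 Proof of Corollary 4.8

Consider features in $\mathbb R^m$ of norm at most $\bar x$ and responses bounded by $\bar y$. The regret of VAW against any $\theta$ is at most
$$\lambda\|\theta\|_2^2+m\bar y^2\log\Big(1+\frac{T\bar x^2}{m\lambda}\Big)$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Clipping does not increase the loss, and it ensures that $|f_{t,v}-y_{t,v}|\le2\bar y_v$. It remains to add the bound of Theorem 3.2, with $\varepsilon=1$ and the cover of Theorem 4.3 for $B_v=2\bar y_v$. $\square$
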